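# Basis Pursuit Identifies the Latent Factors and Their Number

Claude

*Autonomous unpublished manuscript*

Sparse latent factor models are often fitted by penalizing the entries of both factor matrices, with only an upper bound on the number of factors. We ask whether the factorization of smallest $L_1$-norm, among those with arbitrarily many columns, is the true one. With high probability it is, when the true entries are independent Gaussian scale mixtures and one factor matrix has a positive fraction of zeros, however small. The numbers of users and items need only be polynomial in the rank and the model constants. The same factorization is then a sparsest one. The minimum is sharp, which lets us treat noise and missing values: for a range of tuning parameters, every global solution of the $L_1$-method has exactly the true number of factors, even with polylogarithmically many ratings per user. The proof compresses an arbitrary factorization through a tight frame and compares frames by a heat equation.

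KEY WORDS: Exact recovery; Global identifiability; Missing values; Rank estimation; Sparse factorization; Tight frames.

## 1. INTRODUCTION

A latent factor model describes the preferences of $U$ users over $M$ items by a matrix $\Theta_0=A_0B_0^T$ of rank $r$. Many factorizations have the same product. Zhu, Shen, and Ye (2016), hereafter ZSY, proposed to choose among them by sparsity, in analogy with basis pursuit (Chen, Donoho, and Saunders 1998). They allow $K\ge r$ columns and penalize both factors entrywise. Their error bounds concern the product, and they report that the $L_0$-penalty identifies the rank whereas the $L_1$-penalty does not.

Their analogy raises a question that seems not to have been asked. *Does basis pursuit work for factorizations?* That is, does
$$\text{minimize }\ \|A\|_1+\|B\|_1\quad\text{subject to }\ AB^T=\Theta_0, \tag{1}$$
with no restriction on the number of columns, return the true factors and nothing else?

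Two lines of work come closest. In $L_1$ dictionary learning, the truth is known to be a local minimum under sparsity and incoherence conditions (Gribonval and Schnass 2010; Wu and Yu 2018), and to be the only sharp local minimum among square dictionaries (Wang, Wu, and Yu 2020). Global identifiability has been obtained with volume criteria (Hu and Huang 2023; Sun and Huang 2025). Square dictionaries can also be recovered in polynomial time (Spielman, Wang, and Wright 2012; Sun, Qu, and Wright 2017). In factor analysis, there are guarantees for rotating an estimated factor space toward sparsity (Liu et al. 2023; Rohe and Zeng 2023; Cui et al. 2026).

In all these results the criterion is applied with the correct number of factors. In (1), the criterion must find that number itself. Competing columns may leave the column and row spaces of $\Theta_0$, and doing so can lower the cost (Example 3). The form of the penalty also matters: with squared column norms, the optimal value is just a multiple of $\|\Theta_0\|_1$, which does not favor few factors (Bach, Mairal, and Ponce 2008).

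We answer the question affirmatively for independent random factors of possibly unequal strengths. Unlike basis pursuit in regression, (1) has no sparsity threshold for Gaussian scale mixtures. One factor matrix may be dense, and 99% of the other may be nonzero. Arbitrary symmetric entries are covered when their density is at most of order $1/\sqrt{\log r}$.

Statistically, we show that the $L_1$-method of ZSY does identify the rank from noisy and incomplete ratings, simultaneously for all $K\geq r$. Its error is within logarithmic factors of the parametric rate, in a setting where their $L_1$ bound does not tend to zero.

Section 2 gives the model and Section 3 the estimator. Section 4 states the results, and Section 5 examines the assumptions through examples. Section 6 discusses limitations. Proofs are in Section 7.

## 2. LATENT MODELS AND SPARSE FACTORIZATIONS

### 2.1 Latent Models

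We consider the model without predictors, $\Theta_0=A_0B_0^T$, where $A_0$ is $U\times r$ and $B_0$ is $M\times r$. Put $n=\min(U,M)$.

A *Gaussian scale mixture* is the product of a standard normal variable and an independent nonnegative variable. Examples are the centered normal, Laplace, logistic and Student laws, each possibly multiplied by an independent Bernoulli variable.

**Assumption A** (Random factors). The entries of $A_0$ and $B_0$ are independent, and identically distributed within each column. For some $\kappa\ge\max(r,2)$:

1. Every entry has absolute mean at least $1/\kappa$ and fourth moment at most $\kappa$.
2. Every entry of $A_0$ is zero with probability at least $1/\kappa$.
3. Every entry is either a Gaussian scale mixture, or symmetric and nonzero with probability at most $(\gamma_0\log\kappa)^{-1/2}$.

Here $\gamma_0$ is a universal constant fixed in the proof.

### 2.2 Overcomplete Factorizations

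We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_q$ for entrywise norms, and $\circ$ for the entrywise product. For a matrix or column vector $A$, let $[A]$ be $\|A\|_1$ divided by the number of rows.

Multiplying $A$ by $\sqrt{U/M}$ and $B$ by $\sqrt{M/U}$ turns the objective in (1) into $\sqrt{UM}\,([A]+[B])$. We use this normalization throughout.

Call $(A,B)$ *equally scaled* if corresponding columns satisfy $[A_k]=[B_k]$. As in the equal-scaling step of ZSY, any other pair can be made equally scaled, with the same product and a strictly smaller cost. Let $(A_*,B_*)$ be the equally scaled version of $(A_0,B_0)$, and let $s_*=[A_*]+[B_*]$.

For a pair with $K\ge r$ columns, define
$$\rho(A,B)=\min_\Pi\ \big\{[A\Pi-(A_*,0)]+[B\Pi-(B_*,0)]\big\},$$
where $\Pi$ ranges over signed permutation matrices. Products are compared in the weak norm
$$\|E\|_\square=(UM)^{-1}\max\{u^TEv:\ \|u\|_\infty\le1,\ \|v\|_\infty\le1\}.$$

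## 3. THE $L_1$-METHOD FOR MISSING VALUES

Let $R=\Theta_0+N$, where $N$ has independent $N(0,\sigma^2)$ entries and $\sigma^2\le\kappa$. Each position belongs to the observed set $\Omega$ independently with probability $p$. The factors, the noise and $\Omega$ are independent. Define
$$\langle E,E'\rangle_\Omega=(pUM)^{-1}\sum_{(j,i)\in\Omega}E_{ji}E'_{ji},\qquad \|E\|_\Omega^2=\langle E,E\rangle_\Omega .$$

Fix $L\ge1$. Let $\mathcal F_K$ be the compact set of equally scaled pairs with $K$ columns and entries bounded by $L$ in absolute value. The $L_1$-method is
$$\underset{(A,B)\in\mathcal F_K}{\text{minimize}}\quad \|R-AB^T\|_\Omega^2+\lambda([A]+[B]). \tag{2}$$
This is criterion (7) of ZSY with squared loss and tuning parameter $p\sqrt{UM}\lambda$. Their theory also bounds the entries. It further restricts the ranks of $A$ and $B$, which we do not.

## 4. THEORY

### 4.1 Main Results

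**Theorem 1** (Sharp global minimum). *There is a universal constant $\gamma$ such that, under Assumption A, the following holds with probability at least $1-\kappa^\gamma/n$. For every $K\ge r$ and every equally scaled pair with $K$ columns,*
$$[A]+[B]-s_*\ \ge\ \kappa^{-\gamma}\rho(A,B)-\kappa^{\gamma}\|AB^T-\Theta_0\|_\square . \tag{3}$$

Thus any departure from the true factors costs an amount proportional to its size, unless it changes the product. Nothing in (3) depends on $K$.

**Theorem 2** (Exact recovery and $L_0$–$L_1$ equivalence). *Under Assumption A, with probability at least $1-\kappa^\gamma/n$, the following hold.*

*(a) For every $K\ge r$, the normalized solutions of (1) are exactly the pairs $((A_*,0)\Pi,(B_*,0)\Pi)$.*

*(b) Suppose that each entry has a density conditionally on being nonzero, as Gaussian scale mixtures do. Then these solutions also minimize $\|A\|_0+\|B\|_0$ over all factorizations of $\Theta_0$.*

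In case (b), the two degrees of sparseness $s_0$ and $s_1$ defined by ZSY are attained by the same factorization, and their rank restriction holds automatically.

For noisy and incomplete data, let $\zeta=\{\log(U+M)/(pn)\}^{1/2}$.

**Theorem 3** (Rank recovery by the $L_1$-method). *There is a universal constant $\gamma'$ with the following property. Suppose that Assumption A holds and*
$$\kappa^{\gamma'}L^3\zeta\ \le\ \lambda\ \le\ \kappa^{-\gamma'}L^{-4}. \tag{4}$$
*Outside an event of probability at most $\kappa^{\gamma'}/n$, if $(A_*,B_*)\in\mathcal F_r$, then for every $K\ge r$ every global solution $(\hat A,\hat B)$ of (2) has exactly $r$ nonzero columns. Its product has rank $r$, and*
$$\rho(\hat A,\hat B)+\frac{\|\hat A\hat B^T-\Theta_0\|_1}{UM}\le\kappa^{\gamma'}\lambda .$$

For comparison, take Bernoulli–Gaussian factors with $\kappa$ fixed and $U\asymp M$, so that $L\asymp\sqrt{\log n}$ suffices. The range (4) is nonempty once $pn$ exceeds a constant times $\log^8n$. At its lower end, the error is of order
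$$\log^2 n\,\sqrt{(U+M)/|\Omega|}.$$
Up to logarithms, this is the rate $\sqrt{s_0/|\Omega|}$ that ZSY state for the $L_0$-method in Hellinger distance. Their $L_1$ rate is $\{s_1^2\log((U+M)K)/|\Omega|\}^{1/2}$. It does not tend to zero here, because $s_1^2\asymp UM$.

### 4.2 Factorizations and Tight Frames

Three lemmas drive the proof. The first reduces any number of columns to $r$ by one projection applied to both factors.

**Lemma 1** (Compression). *Let $A,B$ have $K$ columns and $A_0,B_0$ have $r$ columns. Suppose that $[A]+[A_0]\le S$ and $[B]+[B_0]\le S$, and put $\epsilon=\|AB^T-A_0B_0^T\|_\square$. There is an orthogonal projection $Q$ of rank at most $r$ with*
$$\|A(I-Q)B^T\|_\square\le2S^{5/3}\epsilon^{1/6}.$$

A projection of rank $r$ has the form $C^TC$ with $CC^T=I_r$. The columns of $C$ then form a tight frame. For $t>0$, define the lasso cost
$$h_t(w)=\min_a\Big\{\|a\|_1+\frac{|w-Ca|^2}{2t}\Big\}=\max_{z\in\mathcal P}\Big\{z^Tw-\frac t2|z|^2\Big\}, \tag{5}$$
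where $\mathcal P=\{z:\|C^Tz\|_\infty\le1\}$ and the second expression is the convex dual of the first. Let $g\sim N(0,I_r)$ and $c_0=\sqrt{2/\pi}$.

**Lemma 2** (Gaussian comparison). *If $CC^T=I_r$, then for every $r\times r$ matrix $G$,*
$$\mathbb E h_t(Gg)\ge c_0\operatorname{tr}G-rt/2 .$$

The polytope $\mathcal P$ is a section of a cube, so Lemma 2 is a relative of the volume inequality of Vaaler (1979). Its geometric input is that a face of codimension $d$ has its affine hull at distance at least $\sqrt d$ from the origin. This condition comes from Rogers (1958) and was applied to cube sections by Karasev (2025). We prove the lemma because we need unequal variances and positive $t$.

For a vector $v$, let $v^J$ denote $v$ with the coordinates in $J$ set to zero.

**Lemma 3** (Zeros identify the frame). *Let $CC^T=I_r$, $\kappa\ge\max(r,2)$, $\mu\in[1/\kappa,\kappa]^r$ and $\xi=\mu\circ g$. Suppose that*
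$$\mathbb Eh_\delta(\xi^J)\le\mathbb E\|\xi^J\|_1+\delta\qquad\text{whenever }|J|\le2 .$$
*Then $\|C\Pi-(I_r,0)\|\le\kappa^c\delta^{1/6}$ for some signed permutation $\Pi$, where $c$ is universal.*

In outline, Lemma 1 shows that the rows of any factorization are frame coefficients for the rows of $A_0T$ and $B_0T^{-1}$, for some positive definite $T$. Jensen's inequality removes the random scales. Lemma 2 then bounds the cost below by a weighted trace of $T+T^{-1}$, which is smallest at $T=I$. Finally, Lemma 3 identifies the frame.

## 5. EXAMPLES

*Example 1: Nearly dense factors.* Let $B_0$ have standard normal entries. Let each entry of $A_0$ be standard normal with probability $\theta$, and zero otherwise. Our theorems apply for every fixed $\theta\in(0,1)$. At $\theta=1$, the pair $(A_0O,B_0O)$ has the same law and product as $(A_0,B_0)$ for every orthogonal $O$. No method can then identify the factors if $r\ge2$, so the range of $\theta$ is best possible.

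*Example 2: Sign factors.* Let $r=2$, and let all entries equal $\pm1$ with probability $\theta/2$ each, and zero otherwise. Rotating both matrices by $\pi/4$ changes the absolute mean of an entry from $\theta$ to $\theta(2-\theta)/\sqrt2$. For $\theta>2-\sqrt2$, the truth therefore fails to solve (1) with probability tending to one. Part 3 of Assumption A cannot be replaced by symmetry alone.

*Example 3: Extra columns can help.* The matrix $I_m-\mathbf 1\mathbf 1^T/m$ has rank $m-1$. As written, it has a factorization with $m+1$ columns and $\|A\|_1+\|B\|_1=2(m+\sqrt m)$. In a factorization with $m-1$ columns, every column $a$ sums to zero, so $\|a\|_1\ge\sqrt2|a|$. Hadamard's inequality on $\mathbf 1^\perp$ gives $\prod_k|A_k||B_k|\ge1$. The cost is thus at least $2\sqrt2(m-1)$, which is larger for $m\ge12$.

## 6. DISCUSSION

Under Assumption A, the entrywise $L_1$-penalty selects both the rotation and the number of factors. This does not conflict with the overestimated ranks in the simulations of ZSY. Those use other designs, tune $\lambda$ for prediction, and compute stationary points.

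Our results concern global solutions, and we give no algorithm for finding them. The exponents $\gamma$ and $\gamma'$ are large and have not been optimized. The optimal dependence on $r$ remains open, as do extensions to correlated factors and to models with predictors.

## 7. TECHNICAL PROOFS

Throughout, $\Gamma$ denotes a power of $\kappa$ with a universal exponent that may change between occurrences.

We use the following consequences of (5). The function $h_t$ is even, convex and nonincreasing in $t$, and $0\le h_t(w)\le|w|^2/(2t)$. Its gradient is the maximizer $z$, which is the projection of $w/t$ on $\mathcal P$. In particular, $|z|\le|w|/t$.

### 7.1 Proof of Lemma 1

Let $w_j$ and $w_i'$ be the Euclidean row norms of $(A,A_0)$ and $(B,B_0)$. Rows of norm zero can be ignored. Divide row $j$ of $A$ and $A_0$ by $\sqrt{Uw_j}$, and row $i$ of $B$ and $B_0$ by $\sqrt{Mw'_i}$. Mark the results with a tilde. Then $\|\tilde A\|,\|\tilde B\|\le\sqrt S$.

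Let $\tilde E=\tilde A\tilde B^T-\tilde A_0\tilde B_0^T$ have top singular value $\nu$, with unit singular vectors $u,v$. Since $|\tilde E_{ji}|\le\sqrt{w_jw_i'/(UM)}$, we have
$$\nu|u_j|\le\sqrt{Sw_j/U},\qquad \nu|v_i|\le\sqrt{Sw_i'/M}.$$
Substituting in $\nu=u^T\tilde Ev$ and using the definition of $\epsilon$ gives $\nu^3\le S\epsilon$.

Write $\tilde A=H_1+H_2$, where $H_1$ is the projection of the columns of $\tilde A$ on the column space of $\tilde A_0$. Then $H_1$ has rank at most $r$, and $\|H_2\tilde B^T\|\le\nu$. Let $Q_0$ project on the right singular vectors of $H_2$ with singular values above $\sqrt\nu$. Then
$$\|\tilde BQ_0\|\le\sqrt\nu,\qquad\|H_2(I-Q_0)\|\le\sqrt\nu .$$

Let $Q$ project on the row space of $H_1(I-Q_0)$. Then $Q_1=I-Q_0-Q$ is an orthogonal projection with $H_1Q_1=0$, so $\|\tilde AQ_1\|\le\sqrt\nu$. Hence
$$\|\tilde A(I-Q)\tilde B^T\|\le\|\tilde AQ_0\tilde B^T\|+\|\tilde AQ_1\tilde B^T\|\le2\sqrt{S\nu}.$$
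Undoing the row scaling gives $\|A(I-Q)B^T\|_\square\le2S\sqrt{S\nu}$. ∎

### 7.2 Proof of Lemma 2

Put $e(t,w)=\frac12\operatorname{dist}^2(w,t\mathcal P)$, so that $th_t(w)=|w|^2/2-e(t,w)$. For $t>0$, the function $e(t,w)=t^2e(1,w/t)$ has a locally Lipschitz gradient.

Let $F$ be the face of $\mathcal P$, possibly $\mathcal P$ itself, whose relative interior contains the projection of $w/t$. Let $Q_F$ project on the normal space of $F$, and let $z_F$ be the point of its affine hull nearest the origin. The pairs $(t,w)$ with a given $F$ form a convex cone, on which $e=\frac12|Q_Fw-tz_F|^2$.

At least $\operatorname{codim}F$ coordinates of $C^Tz_F$ equal $\pm1$. Therefore, almost everywhere,
$$\partial_t^2e=|z_F|^2=|C^Tz_F|^2\ge\operatorname{codim}F=\operatorname{tr}Q_F=\operatorname{tr}\nabla_w^2e. \tag{6}$$
Equality holds when $C=I_r$.

For $v\in[0,\infty)^r$, let $V(t,v)=\mathbb Ee(t,\sqrt v\circ g)$. Let $V_0$ be the same function for $C=I_r$. Both are continuous for $t\geq0$, and smooth when $t$ and all $v_k$ are positive. The second derivatives of $e$ are bounded, so Gaussian integration by parts and (6) give
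$$2\sum_k\partial_{v_k}V\le\partial_t^2V,$$
with equality for $V_0$.

We show that $V\le V_0$ by induction on $r$, the case $r=0$ being trivial. Suppose first that some $v_k=0$. Replacing $\mathcal P$ by $\mathcal P\cap\{z_k=0\}$ can only increase distances. This section is the polytope of $C$ with row $k$ deleted, so the induction hypothesis applies.

For general $v$, put $\underline v=\min_kv_k$ and
$$u(t,s)=(V-V_0)\big(t,\ v+(s-\underline v)\mathbf 1\big),\qquad 0\le s\le\underline v .$$
Then $2\partial_su\le\partial_t^2u$, $u(t,0)\le0$ and $u(0,s)=0$. Also $u\to0$ uniformly as $t\to\infty$, because both polytopes contain the unit ball. The weak maximum principle for the heat equation gives $u\le0$.

Thus $\mathbb Eh_t(\sqrt v\circ g)$ is at least its value for $C=I_r$. Choosing $z=\operatorname{sgn}w$ in (5) bounds that value below by $c_0\sum_k\sqrt{v_k}-rt/2$. For general $G$, rotate $\mathbb R^r$ to diagonalize $GG^T$. The sum of the singular values of $G$ is at least $\operatorname{tr}G$, which finishes the proof. ∎

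### 7.3 Proof of Lemma 3

We may assume that $\delta\le1/\Gamma$, since otherwise the conclusion is trivial. Put $t=\delta^{1/2}$, $z=\nabla h_t(\xi)$ and $\chi=\operatorname{sgn}\xi$. Using the hypothesis only for $|J|\le1$, we first prove
$$\mathbb E\operatorname{dist}(C^T\chi,\mathbb Z^K)\le\Gamma\delta^{1/6}. \tag{7}$$

*The vector $C^Tz$ is nearly integral.* By (5), $h_\delta(\xi)\ge h_t(\xi)+(t-\delta)|z|^2/2$. Lemma 2 and the hypothesis give
$$\mathbb E|z|^2\le\frac{rt+2\delta}{t-\delta}\le r+\Gamma t. \tag{8}$$
With $F$ as in Section 7.2, the Jacobian of $z$ is $(I-Q_F)/t$ almost everywhere. Gaussian integration by parts, as in the degrees-of-freedom calculation of Tibshirani and Taylor (2012), yields
$$\frac{\mathbb E\dim F}{\kappa^2t}\le\mathbb Ez^T\xi\le\Gamma .$$
At least $r-\dim F$ coordinates of $C^Tz$ equal $\pm1$. Rounding the others to zero shows that
$$\mathbb E\operatorname{dist}^2(C^Tz,\mathbb Z^K)\le\mathbb E(|z|^2-r+\dim F)\le\Gamma t. \tag{9}$$

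*The vector $z$ is close to $\chi$.* Fix $k$, and let $f(u)=\mathbb Eh_t(\xi^{\{k\}}+ue_k)$, where $e_k$ is the $k$th coordinate vector. This function is even, convex and differentiable. Put $\tau=t^{1/3}$. Lemma 2 and the hypothesis for $J=\{k\}$ give
$$c_0\tau-\Gamma t\le\mathbb Ef(\tau g_k)-f(0)\le\mathbb E\{\tau|g_k|f'(\tau|g_k|)\}=c_0\tau\,\mathbb Ef'(\tau\mathcal R),$$
where $\mathcal R$ is a Rayleigh variable, so that $\Pr(\mathcal R>u)=e^{-u^2/2}$.

For $a\ge0$, we have $\Pr(|g_k|>a)=e^{-a^2/2}\mathbb Ee^{-a|g_k|}\ge e^{-a^2/2-a}$. Completing the square gives
$$\Pr(\mu_k|g_k|>u)\ge(1-\Gamma\tau^2)\Pr(\tau\mathcal R>u),\qquad u\ge0 .$$
Since $f'$ is nonnegative and nondecreasing on $[0,\infty)$,
$$\mathbb Ez_k\chi_k=\mathbb Ef'(\mu_k|g_k|)\ge(1-\Gamma\tau^2)(1-\Gamma t/\tau)\ge1-\Gamma t^{2/3}.$$
With (8), this gives $\mathbb E|z-\chi|^2\le\Gamma t^{2/3}$. Combining it with (9) proves (7).

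*Conclusion.* Delete row $k$ of $C$. This restricts the maximum in (5) to $z_k=0$ and can only decrease it. The hypotheses for $J\ni k$ therefore let us apply (7) to the smaller matrix, giving
$$\mathbb E\operatorname{dist}(C^T\chi^{\{k\}},\mathbb Z^K)\le\Gamma\delta^{1/6}.$$
Since $\chi-\chi^{\{k\}}=\pm e_k$, the unit vector $C^Te_k$ is within $\Gamma\delta^{1/6}<0.4$ of an integer vector. That vector must be a signed coordinate vector. Different $k$ give different coordinates, because the rows of $C$ are orthogonal. ∎

### 7.4 Proof of Theorem 1

Let $x_j$ and $y_i$ be the rows of $A_0$ and $B_0$, written as column vectors, with generic copies $x$ and $y$. After a deterministic rescaling of the columns, we may assume that
$$\mathbb E|x_k|=\mathbb E|y_k|=m_k=c_0\mu_k .$$
Here $k$ indexes coordinates. Then $\mu_k\in[1/\kappa,\kappa]$, and all fourth moments are at most $\Gamma$.

Let $\delta=\kappa^{-\gamma_1}$, where $\gamma_1$ is a large universal constant. The exponents in $\Gamma$ below depend on neither $\gamma_1$ nor $\gamma_0$. We choose $\gamma_1$ first and then set $\gamma_0=52\gamma_1$. Write $\epsilon=\|AB^T-\Theta_0\|_\square$ and $\rho=\rho(A,B)$.

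**Step 1: Sample moments.** Consider the sample means of
$$\operatorname{sgn}(x_k)x_l,\qquad\operatorname{sgn}(y_k)y_l,\qquad1\{x_k=0\}\operatorname{sgn}(x_l)x_{l'} .$$
By Chebyshev's inequality, all are within $\delta$ of their expectations, except with probability $\Gamma/(n\delta^2)$. We work on this event.

We have $A_*=A_0\Lambda$ and $B_*=B_0\Lambda^{-1}$, with $\Lambda$ diagonal and $\|\Lambda-I\|\le\Gamma\delta$. The numbers $m_k^*=[A_{*k}]$ are within $\Gamma\delta$ of $m_k$. The matrix
$$A^\dagger=\{\operatorname{sgn}(A_0)^TA_*\}^{-1}\operatorname{sgn}(A_0)^T$$
is a left inverse of $A_*$ with entries at most $\Gamma/U$ in absolute value. Define $B^\dagger$ similarly.

For every $v\in\mathbb R^r$ and every $k$,
$$[A_*v]\ge m_k^*|v_k|+|v^{\{k\}}|/\Gamma,\qquad[B_*v]\ge m_k^*|v_k|-\Gamma\delta|v^{\{k\}}|. \tag{10}$$
For the second inequality, take the inner product with $\pm\operatorname{sgn}(B_{0k})$. For the first, let $l\ne k$ maximize $|v_l|$, and use the vector with coordinates
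$$\pm\operatorname{sgn}(x_{jk})+1\{x_{jk}=0\}\operatorname{sgn}(v_lx_{jl})\in[-1,1].$$
Its second part contributes $\Pr(x_k=0)m_l|v_l|$, and all errors are at most $\Gamma\delta|v^{\{k\}}|$. For $r=1$, (10) is trivial.

**Step 2: Pairs with $r$ columns.** Suppose that $X,Y$ have $r$ columns and $[X],[Y]\le\Gamma$. Let $E=XY^T-\Theta_0$, and suppose that $\epsilon'=\|E\|_\square$ is below a suitable negative power of $\kappa$. Put $G=A^\dagger X$ and $H=B^\dagger Y$. Both have norm at most $\Gamma$, and
$$GH^T-I=A^\dagger EB^{\dagger T},\qquad XH^T-A_*=EB^{\dagger T},\qquad YG^T-B_*=E^TA^{\dagger T}.$$
The first right side has norm at most $\Gamma\epsilon'$. The other two satisfy the same bound in $[\,\cdot\,]$. Hence
$$\|G^{\pm1}\|\le\Gamma,\qquad[X-A_*G]+[Y-B_*G^{-T}]\le\Gamma\epsilon'. \tag{11}$$

**Step 3: The local inequality.** We prove (3) when $\rho,\epsilon\le\rho_0$, where $\rho_0$ is a sufficiently small power of $\kappa$ that does not depend on $\delta$.

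Apply the optimal signed permutation. Write $A=(X,X')$ and $B=(Y,Y')$, where $X,Y$ have $r$ columns, and put $b=[X']=[Y']\le\rho$. Since $\|X'Y'^T\|_\square\le b^2$, Step 2 applies with $\epsilon'\le\epsilon+b^2$. Moreover, $\|G-I\|\le\Gamma\rho$.

Let $\omega$ be the Frobenius norm of the off-diagonal part of $G$. By the Neumann series, the off-diagonal part of $G^{-T}$ has norm at most $\Gamma\omega$, and its diagonal entries are within $\Gamma\omega^2$ of $1/G_{kk}$. Applying (10) to each column gives
$$\begin{aligned}[A]+[B]&\ge\sum_km_k^*(G_{kk}+1/G_{kk})+\omega/\Gamma-\Gamma(\delta+\omega)\omega+2b-\Gamma(\epsilon+b^2)\\&\ge s_*+\omega/\Gamma+b-\Gamma\epsilon .\end{aligned}$$
Equal scaling and (11) give $|G_{kk}-1/G_{kk}|\le\Gamma(\omega+b+\epsilon)$. Thus $\rho\le\Gamma(\omega+b+\epsilon)$, and (3) follows in this case.

In Steps 4–7 we prove the implication
$$[A]+[B]\le s_*+\delta\ \text{ and }\ \epsilon\le\delta^{18}\quad\Longrightarrow\quad\rho\le\Gamma\delta^{1/12}. \tag{12}$$

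**Step 4: Compression.** Assume the left side of (12). Write the projection from Lemma 1 as $C^TC$, where $C$ has orthonormal rows, padded with zero rows to size $r\times K$. Step 2 applies to $(AC^T,BC^T)$ with $\epsilon'\le\Gamma\delta^3$. Since $G$ is invertible, no padding occurred, and $CC^T=I_r$.

Take the polar decomposition $\Lambda G=TO$, with $T$ positive definite and $O$ orthogonal. Replacing $C$ by $OC$ gives
$$[AC^T-A_0T]+[BC^T-B_0T^{-1}]\le\Gamma\delta^3,\qquad\|T^{\pm1}\|\le\Gamma_1, \tag{13}$$
where $\Gamma_1$ is a fixed power of $\kappa$.

**Step 5: A law of large numbers uniform in $K$.** Consider the functions
$$x\mapsto h_\delta(Tx)\,1\{|x|\le1/\delta\},$$
over all $K$, all $C$ with $CC^T=I_r$, and all $\|T\|\le\Gamma_1$. Their values lie in $[0,\Gamma\delta^{-3}]$.

For $|x|\le1/\delta$, the maximizer in (5) has norm at most $Z=\Gamma_1\delta^{-2}$, whichever constraints are retained. Columns of $C$ of norm at most $1/Z$ can therefore be deleted without changing the function. At most $rZ^2$ columns remain, since the squared column norms sum to $r$.

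The minimizer in (5) has $\|a\|_1\le\Gamma\delta^{-3}$. Hence the functions are Lipschitz in $T$ and the remaining columns, with a constant polynomial in $\kappa/\delta$. The class thus has a uniform $\delta/4$-net whose log-cardinality is polynomial in $\kappa/\delta$.

By Hoeffding's inequality, all sample means over the $x_j$, and over the $y_i$, are within $\delta$ of their expectations, except with probability $\exp(\Gamma'-n/\Gamma')$. Here $\Gamma'$ is a fixed power of $\kappa/\delta$. The exceptional probability is in particular at most $2\Gamma'^2/n$. We also work on this event.

Let $a_j$ be row $j$ of $A$. For $|x_j|\le1/\delta$, (5) gives
$$h_\delta(Tx_j)\le\|a_j\|_1+Z|Tx_j-Ca_j| .$$
The fourth moment bound gives $\mathbb E\{h_\delta(Tx);|x|>1/\delta\}\le\Gamma\delta$. The same bounds hold for $B$. By (13),
$$\mathbb Eh_\delta(Tx)\le[A]+\Gamma\delta,\qquad\mathbb Eh_\delta(T^{-1}y)\le[B]+\Gamma\delta. \tag{14}$$
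Here and below, expectations hold $C$ and $T$ fixed.

**Step 6: Reduction to scale mixtures.** Suppose that coordinate $x_k$ is covered by the second alternative in part 3 of Assumption A. Put $\theta=\Pr(x_k\ne0)$ and $q=m_k/\theta$. Let $\tilde x_k$ equal $2\mu_kg_k$ or zero with probability $1/2$ each, and let $\bar x_k$ be $\tilde x_k$ clipped to $[-q,q]$. Leave the other coordinates unchanged, and keep all coordinates independent.

For a convex function $f$ with even part $f_e$,
$$\mathbb Ef(\bar x_k)\le f(0)+\theta\{f_e(q)-f(0)\}\le\mathbb Ef(x_k).$$
The first inequality bounds $f_e$ by its chord and uses $\mathbb E|\bar x_k|\le m_k$. The second is Jensen's inequality given $x_k\ne0$. Replacing one coordinate at a time yields $\mathbb Eh_\delta(T\bar x)\le\mathbb Eh_\delta(Tx)$.

The bound $\mathbb E(|g_k|-a)_+^2\le e^{-a^2/2}$, with $a=c_0/(2\theta)$, gives
$$\mathbb E|\tilde x-\bar x|^2\le\Gamma\kappa^{-\gamma_0/13}=\Gamma\delta^4 .$$
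Since $|\nabla h_\delta(w)|\le|w|/\delta$, (14) remains valid for $\tilde x$, and likewise for $\tilde y$.

Now $\tilde x=\eta\circ g$, with independent nonnegative scales satisfying $\mathbb E\eta=\mu$ and $\Pr(\eta_k=0)\ge1/\kappa$. The vector $\tilde y$ has the same form and the same mean scales, but need not have zeros.

**Step 7: Identification of $T$ and $C$.** Jensen's inequality given $g$, followed by Lemma 2, yields
$$\mathbb Eh_\delta(T\tilde x)\ge\sum_km_kT_{kk}-\frac{r\delta}2,\qquad\mathbb Eh_\delta(T^{-1}\tilde y)\ge\sum_km_k(T^{-1})_{kk}-\frac{r\delta}2 .$$
By (14), the two left sides sum to at most $2\sum_km_k+\Gamma\delta$. Since $T+T^{-1}-2I=T^{-1}(T-I)^2$ is positive semidefinite, it follows that
$$\|T^{\pm1}-I\|\le\Gamma\delta^{1/2},\qquad\mathbb Eh_\delta(T\tilde x)\le\sum_km_k+\Gamma\delta^{1/2}.$$

Put $t=2\delta^{1/2}$. By (5),
$$h_t(w)\le h_\delta(Tw)+|w-Tw|^2/(2\delta^{1/2}).$$
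Therefore the function
$$D(v)=\mathbb Eh_t(v\circ g)-c_0\sum_kv_k+rt/2$$
satisfies $\mathbb ED(\eta)\le\Gamma\delta^{1/2}$. It is convex, and it is nonnegative by Lemma 2.

For $|J|\le2$, the event that $\eta$ vanishes on $J$ has probability at least $\kappa^{-2}$. Given this event, the mean of $\eta$ is $\mu^J$. Hence $D(\mu^J)\le\Gamma\delta^{1/2}$.

Lemma 3 now applies with $\Gamma\delta^{1/2}\ge t$ in place of $\delta$. After a signed permutation, $\|C-(I_r,0)\|\le\Gamma\delta^{1/12}$. By (13), the first $r$ columns of $A$ and $B$ are within $\Gamma\delta^{1/12}$ of $A_*$ and $B_*$ in $[\,\cdot\,]$. The total cost is at most $s_*+\delta$, so the other columns cost at most $\Gamma\delta^{1/12}$. This proves (12).

**Step 8: Conclusion.** Choose $\gamma_1$ so large that the preceding smallness requirements hold and the bound in (12) is at most $\rho_0$. Put $d=[A]+[B]-s_*$. Always $d\ge-s_*$ and $\rho\le d+2s_*$. There are three cases.

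- If $d\le\delta$ and $\epsilon\le\delta^{18}$, use (12) and Step 3.
- If $d>\delta$, then $\rho\le\Gamma d/\delta$.
- If $d\le\delta$ and $\epsilon>\delta^{18}$, then $d\ge\rho-\Gamma\delta^{-18}\epsilon$.

Each gives (3) for a large universal $\gamma$. The exceptional events in Steps 1 and 5 have total probability at most $\kappa^\gamma/n$. ∎

### 7.5 Proof of Theorem 2

For an equally scaled exact factorization, (3) gives a cost of at least $s_*$, with equality only if $\rho=0$. Every other exact factorization is strictly improved by equal scaling. This proves (a).

For (b), condition on the supports of $A_0$ and $B_0$, and let their total size be $s$. Let $\mathcal O\subset\mathbb R^s$ be the semialgebraic set of pairs with these supports for which both matrices have rank $r$ and, for each $k$, the rows of the first matrix with zero $k$th entry span $e_k^\perp$. The event in Step 1 implies $(A_0,B_0)\in\mathcal O$.

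Two pairs in $\mathcal O$ with the same product differ by an invertible $r\times r$ matrix. The spanning condition forces this matrix to be diagonal. The fibers of the product map on $\mathcal O$ thus have dimension $r$.

A factorization of a rank-$r$ matrix has at least $r$ nonzero column pairs, and one entry of each pair can be rescaled to one. The rank-$r$ matrices having a factorization with fewer than $s$ nonzero entries therefore lie in finitely many semialgebraic sets of dimension at most $s-1-r$. Their preimage in $\mathcal O$ has dimension at most $s-1$. It has probability zero by the density assumption. ∎

### 7.6 Proof of Theorem 3

Let $W$ be the indicator matrix of $\Omega$. Write $\langle E,E'\rangle=(UM)^{-1}\sum_{j,i}E_{ji}E'_{ji}$. Let $[F]_2$ be the Frobenius norm of $F$ divided by the square root of its number of rows, so that $[F]_2^2\le\|F\|_\infty[F]$. Let $\odot$ denote the row-wise Kronecker product.

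**Step 1: Concentration.** We use Theorems 1.5 and 1.6 of Tropp (2012). Let $Z_l$ be independent centered $U\times M$ matrices, and let $v=\max(\|\sum\mathbb EZ_lZ_l^T\|,\|\sum\mathbb EZ_l^TZ_l\|)$. If $\|Z_l\|\le1$, then
$$\Pr\Big(\Big\|\sum Z_l\Big\|\ge t\Big)\le(U+M)e^{-t^2/(2v+2t/3)} .$$
If instead each $Z_l$ is a Gaussian multiple of a fixed matrix, the bound holds without the term $2t/3$.

By (4) and Chernoff's inequality, all row sums of $W$ are at most $2pM$ and all column sums are at most $2pU$, except with probability $1/n$. Apply the first matrix bound to $W-p\mathbf 1\mathbf 1^T$, and the second to $W\circ N$ given $W$. Except with probability $\Gamma/n$, both have norm at most $\Gamma\zeta p\sqrt{UM}$. Thus, for all conformable matrices,
$$|\langle N,FH^T\rangle_\Omega|\le\Gamma\zeta[F]_2[H]_2, \tag{15}$$
$$|\langle FH^T,F'H'^T\rangle_\Omega-\langle FH^T,F'H'^T\rangle|\le\Gamma\zeta[F\odot F']_2[H\odot H']_2. \tag{16}$$
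When $(A_*,B_*)\in\mathcal F_r$, scalar Gaussian tail bounds also give, except with probability $\Gamma/n$,
$$\|(W\circ N)B_*\|_\infty\le\Gamma L\zeta pM,\qquad\|(W\circ N)^TA_*\|_\infty\le\Gamma L\zeta pU. \tag{17}$$
We work on these events and those of Section 7.4.

**Step 2: The error bound.** Let $A=(X,X')$ and $B=(Y,Y')$ solve (2), aligned as in the definition of $\rho$. Put $\Delta=AB^T-\Theta_0$. Then
$$\Delta=(X-A_*)B_*^T+A_*(Y-B_*)^T+(X-A_*,X')(Y-B_*,Y')^T .$$
By (15) and (17), $|\langle N,\Delta\rangle_\Omega|\le\Gamma L\zeta\rho$.

Also $\Delta=\bar A\bar B^T$, where $\bar A=(A,A_*)$ and $\bar B=(B,-B_*)$ satisfy $[\bar A]_2^2,[\bar B]_2^2\le\Gamma L(1+\rho)$. By (16) and the Cauchy–Schwarz inequality,
$$\|\Delta\|_\square\le\sqrt2\|\Delta\|_\Omega+\Gamma L\zeta(1+\rho).$$

Comparing the objective with its value at the truth gives
$$\|\Delta\|_\Omega^2+\lambda([A]+[B]-s_*)\le2\langle N,\Delta\rangle_\Omega .$$
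By Theorem 1,
$$\|\Delta\|_\Omega^2+\lambda\rho/\Gamma\le\Gamma\lambda\|\Delta\|_\Omega+\Gamma\lambda L\zeta+\Gamma L\zeta\rho .$$
For $\gamma'$ large, (4) lets us absorb the last term on the left. Hence
$$\|\Delta\|_\Omega+\rho\le\Gamma\lambda. \tag{18}$$

**Step 3: The extra columns vanish.** Put $b=[X']=[Y']\le\Gamma\lambda$. Let $u$ be a column of $X'$, and let $\|v\|_\infty\le1$. Then $\|uv^T\|_\Omega^2\le2Lb$, and
$$[u\odot\bar A]_2^2\le2rL^2[u]_2^2+L^2[X']_2^2\le\Gamma L^3b .$$
By (16), (18) and (4), $|\langle\Delta,uv^T\rangle|\le\Gamma L\lambda^{3/2}$. Maximizing over $v$ gives $[\Delta^Tu/U]\le\Gamma L\lambda^{3/2}$.

Now
$$\Delta^Tu/U=B_*(X-A_*)^Tu/U+(Y-B_*,Y')A^Tu/U .$$
The last term is at most $\rho Lb\le\Gamma L\lambda^2$ in $[\,\cdot\,]$. Applying $B^\dagger$, and then arguing symmetrically for $Y'$, we obtain
$$\|(X-A_*)^TX'/U\|_\infty+\|(Y-B_*)^TY'/M\|_\infty\le\Gamma L\lambda^{3/2}. \tag{19}$$

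Let $\Delta_1=XY^T-\Theta_0=(X-A_*)B_*^T+X(Y-B_*)^T$. The entrywise $L_1$-norms of $B_*^TY'/M$ and $X^TX'/U$ are at most $rLb$. By (19),
$$|\langle\Delta_1,X'Y'^T\rangle|\le\Gamma L^2\lambda^{3/2}b .$$
By (16), passing to $\langle\cdot,\cdot\rangle_\Omega$ adds at most $\Gamma L^3\zeta b$. By (15), $|\langle N,X'Y'^T\rangle_\Omega|\le\Gamma L\zeta b$.

Setting $X'$ and $Y'$ to zero is feasible in (2). Optimality therefore implies
$$\begin{aligned}2\lambda b&\le\|R-XY^T\|_\Omega^2-\|R-AB^T\|_\Omega^2\\&\le2\langle N-\Delta_1,X'Y'^T\rangle_\Omega\le\Gamma(L^3\zeta+L^2\lambda^{3/2})\,b .\end{aligned}$$
For $\gamma'$ large, (4) makes the right side at most $\lambda b$. Thus $b=0$.

Finally, $A^\dagger X$ and $B^\dagger Y$ are within $\Gamma\lambda<1$ of $I_r$, so $X$, $Y$ and $XY^T$ have rank $r$. Moreover,
$$\|\Delta\|_1/(UM)\le[X-A_*][B_*]+[X][Y-B_*]\le\Gamma\lambda .$$
Together with (18), this completes the proof. ∎
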